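# Finding Density Valleys with Scale-Free Graphs of Bounded Contrast: A Threshold at $n^{4/(d+4)}$ Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clustering on a $k$-NN graph tends to miss a small cluster that lies next to a large one. Qian, Saligrama and Zhao proposed to correct this with globally computed ranks. We ask how much non-local information is really needed.

We consider every rule that computes the edge weights at a point from its $m$ nearest neighbors, is invariant under similarities, and has bounded contrast. The last condition means that the weights lie between those of the $k$-NN graph and a constant multiple of those of an $O(k)$-NN graph, where $k\gg\log n$. For normalized spectral clustering of $n$ samples from a positive $C^2$ density on a bounded domain in $\mathbb R^d$, we prove a threshold at $m=n^{4/(d+4)}$.

Below the threshold we determine the form of the continuum limit of every such rule. It cannot tell a valley from a ridge, and all the rules fail on one explicit smooth density with two clusters. Above the threshold, an explicit two-parameter family of rules recovers the modal clusters of any Morse density with inward boundary gradient, to any accuracy and for any imbalance. With global ranks, the hard example can be solved for every $k$ with $\log n\ll k\ll n$.

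## 1 Introduction and Motivation

Spectral clustering (SC) sees the data only through a graph, and its output depends on how that graph is built [4]. Qian, Saligrama and Zhao [1] observed that on the $k$-NN graph SC often splits a large cluster instead of separating a small one beside it. Following Nadler and Galun [3], they attributed this in part to the graph being local. Their rank-modulated degree (RMD) graph ranks the whole sample by estimated density and gives more edges to points of higher rank; see also [2]. This leaves a basic question. Is global information necessary, or would a better local rule do as well?

Existing limit theorems do not answer this, because each starts from a specified form of the weights. Limits are known for kernel and $k$-NN graphs [4, 6, 7], self-tuning weights [8, 9] and shared-neighbor graphs [10]. The closest work is the framework of Ting, Huang and Jordan [5]. It covers many constructions, but assumes that the drift and covariance of the random walk converge. To rule out *all* local rules, one must allow discontinuous rules that change arbitrarily with $n$ and whose drift does not converge.

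**Example:** For a density $f$ on $\mathbb R^d$, call $\ell=f^{-1/d}$ the *spacing* and $\nabla\ell$ the *slope*. Fix $0<\alpha<1/4$. Let $\theta$ be a smooth function on $[0,1]$ with $\theta'\ge1$, affine on $[0,\alpha]$ and on $[\frac12,1]$, such that
$$\theta(0)=-2\pi,\qquad \theta(\alpha)=-\tfrac\pi2,\qquad \theta(\tfrac12)=0,\qquad \theta(1)=\pi .$$
On $(0,1)^d$ define a density depending only on the first coordinate $x^1$ by
$$f_\alpha=\ell^{-d},\qquad \ell'(x^1)=-\tfrac12\cos\theta(x^1). \tag{1}$$
Normalization fixes the constant of integration and gives $\frac12\le\ell\le\frac32$. There are ridges at $x^1=\alpha/3$ and $x^1=3/4$, separated by a valley at $x^1=\alpha$. The two clusters are unbalanced and close: the smaller mass and the relative depth of the valley are both of order $\alpha$.

**Discussion:** A local rule that does not depend on the unit of length cannot read off $f(x)$. It can read off the slope, which has no unit, from $m\gg n^{2/(d+2)}$ neighbors. It can read off the curvature from $m\gg n^{4/(d+4)}$ neighbors. These exponents are familiar from nonparametric estimation [12].

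They do not by themselves give a lower bound for clustering. An eigenvector pools all the neighborhoods, and pooling can reveal what no single neighborhood shows. For instance, the walk on the *directed* $k$-NN graph recovers $f$ at degrees far below $n^{4/(d+4)}$ [13]. We must therefore determine what a symmetric graph Laplacian can pool.

**Our Approach:** At scales containing fewer than $n^{4/(d+4)}$ points, the sample is indistinguishable from a Poisson process with affine spacing. Its intensity is a multiple of the volume of hyperbolic half-space, so it is invariant under a transitive group of Euclidean similarities. Every scale-free rule is thus stationary in this model, even when it detects the slope. We homogenize it, uniformly over the rules, and obtain four results for graphs of bounded contrast.

1. Below the threshold, a scale-free rule acts only through three functions of $|\nabla\ell|$ (Theorem 1).
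2. Consequently every such rule fails on $f_\alpha$ for small $\alpha$, even a rule designed for that density (Theorem 2).
3. Above the threshold, a scale-free rule recovers the modal clusters of Morse densities as defined in Sec. 3, including $f_\alpha$ (Theorem 3).
4. An RMD graph solves $f_\alpha$ with nearly logarithmic neighborhoods. Moreover, for $m\ll n^{2/(d+2)}$, a local rule that is given a global length scale is asymptotically a rank modulation (Theorem 4).

The proofs borrow several ideas. Subadditive cell problems are due to Dal Maso and Modica [14], and the use of scales at which their means stabilize follows Armstrong and Smart [15]. Isotropy of effective coefficients on random lattices appears in [16], and local Poisson approximation of scale-invariant functionals in [17]. Other tools are credited where they are used.

We do not treat unbounded contrast, exact NCut minimization, or the critical order $m\asymp n^{4/(d+4)}$.

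Sec. 2 defines the constructions. Sec. 3 states the theorems and derives the two sides of the threshold. The appendix contains the remaining proofs.

## 2 Local Graphs: Main Idea

Let $x_1,\dots,x_n\in\mathbb R^d$ be the sample. Write $N_j(x)$ for the $j$ nearest neighbors of $x$ and $D_j(x)$ for the distance to the $j$-th. We write $a\ll b$ when $a/b\to0$. Throughout, $d$ is fixed and
$$\log n\ll k\le m\ll n .$$
A construction assigns weights $w_{ij}\ge0$, and the edge $\{i,j\}$ receives $w_{ij}+w_{ji}$. We use three properties.

**(1) Locality:** The construction is *$m$-local* if $w_{ij}$ vanishes for $x_j\notin N_m(x_i)$ and is otherwise a measurable function of $x_i$, $x_j$ and $N_m(x_i)$. This function is invariant under translations, rotations and reflections. It may depend on $n,k,m,d$ in any way.

**(2) Bounded Contrast:** For some $\Lambda$, arbitrarily large but independent of $n$,
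$$\mathbb I\{x_j\in N_k(x_i)\}\le w_{ij}\le\Lambda\,\mathbb I\{x_j\in N_{\Lambda k}(x_i)\}. \tag{2}$$
The lower bound is the minimum-degree requirement that [1] uses against outliers.

**(3) No Unit of Length:** A local construction is *scale-free* if its rule is also invariant under dilations.

Our results apply equally to graphs that agree with such a construction with probability tending to one. After multiplying $k$ and the weights by constants, this includes union and mutual $k$-NN graphs and self-tuning weights on $k$-NN edges, with $m\asymp k$. It also includes weights in $[1,\Lambda]$ produced by $T$ rounds of similarity-invariant message passing on the $k$-NN graph, with $m\asymp kT^d$.

### 2.1 Spectral Clustering and Its Error

Put $r=(k/n)^{1/d}$ and $h=(m/n)^{1/d}$. For a function $u$ on the sample, let $\|u\|_n^2=\frac1n\sum_i u_i^2$ and
$$E(u)=\frac1{nkr^2}\sum_{i,j}w_{ij}(u_i-u_j)^2,\qquad V(u)=\frac1{2nk}\sum_{i,j}w_{ij}(u_i^2+u_j^2).$$
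Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $E$ relative to $V$, with $V$-orthonormal eigenvectors $u^1,u^2,\dots$. These are the eigenvectors used by normalized SC.

For clusters $\mathcal C_1,\dots,\mathcal C_K$, define
$$\mathrm{err}_n=\max_{j\le K}\ \min_{u\in\operatorname{span}(u^1,\dots,u^K)}\frac{\|\mathbb I_{\mathcal C_j}-u\|_n^2}{\|\mathbb I_{\mathcal C_j}\|_n^2}\in[0,1].$$
A small error says that the eigenspace is close to the span of the cluster indicators. This is the usual condition for $K$-means rounding to succeed [21]. An error near one says that some cluster indicator is nearly orthogonal to the whole embedding.

### 2.2 Slope and Curvature Computation

Let $\mathbb B$ be the unit ball, $\omega_d$ its volume, and $h_0=\omega_d^{-1/d}h$. Let $\mathbf q(z)$ be the unique symmetric matrix whose entries are quadratic forms minus their means on $\mathbb B$, and which satisfies
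$$\operatorname{avg}_{\mathbb B}\big[\mathbf q(z)\,\tfrac12z^TGz\big]=G\quad\text{for every symmetric }G.$$
At a sample point $x$, rescale its neighbors to $z_j=(x_j-x)/D_m(x)$. Averaging over the $m-1$ nearest ones, set
$$\hat s=-\frac{d+2}{d\,h_0}\operatorname{avg}_j z_j,\qquad \hat G=\frac1{h_0^2}\operatorname{avg}_j\mathbf q(z_j).$$
Both statistics are unchanged by translations and dilations, and are equivariant under orthogonal maps. They estimate $\nabla\ell$ and $G:=\ell^2\nabla^2f/f$.

### 2.3 The Flow Graph

Fix $\delta>0$ and $\beta\ge2$. For $x_j\in N_k(x_i)$, put
$$w_{ij}=\Psi\Big(\hat s(x_i),\hat G(x_i),\frac{x_j-x_i}{D_k(x_i)}\Big), \tag{3}$$
and put $w_{ij}=0$ otherwise. The *flow graph* uses
$$\Psi(s,G,z)=1+\frac{\beta}{q_\beta}\min(1,|s|^2)\,\mathbb I\big\{(s\cdot z)^2\ge(1-\beta^{-1})|s|^2|z|^2\big\}+\beta^2\,\mathbb I\big\{|s|<\delta,\ \lambda_{\max}(G)<\delta\big\}.$$
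Here $q_\beta$ is the fraction of $\mathbb B$ lying in the double cone of the first indicator, for $s\neq0$.

The second term strengthens edges that run along the gradient. The third ties together the points near each mode. This construction is $m$-local and scale-free, and it has bounded contrast.

## 3 Analysis

**Regularity condition:** The sample is i.i.d. from a density $f$ on a bounded connected Lipschitz domain $\Omega$. The density extends to a positive $C^2$ function near $\bar\Omega$.

We call $f$ a *Morse density* if, in addition, the following hold.

- $\Omega=\Omega_1\times\Omega_2$, where $\Omega_1$ has $C^1$ boundary and $\Omega_2$ is a box, possibly absent.
- $f$ depends only on the first factor, and its critical points in $\Omega_1$ are nondegenerate.
- $\nabla f$ points strictly inward on $\partial\Omega_1$.

Its clusters are the basins of attraction of its modes under gradient ascent [11]. The density $f_\alpha$ is of this type.

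Let $A_n(x)$ be symmetric matrices and $b_n(x)$ scalars, deterministic and uniformly bounded above and below by positive constants. Let $\mu_j$ and $v_j$ be the eigenvalues and orthonormal eigenfunctions on $H^1(\Omega)$ of
$$\mathcal E(v)=\int_\Omega\nabla v\cdot A_n\nabla v\quad\text{relative to}\quad\int_\Omega b_nv^2 .$$
We say that the graphs **follow** $(A_n,b_n)$ if, for every $i$ and every $\gamma>0$,
$$\lambda_i-\mu_i\to0,\qquad \operatorname{dist}_{\|\cdot\|_n}\big(u^i,\operatorname{span}\{v_j:\mu_j\le\mu_i+\gamma\}\big)\to0$$
in probability. The coefficients themselves need not converge.

**Theorem 1.** *(a) Let $m\ll n^{4/(d+4)}$, and take any scale-free $m$-local construction of bounded contrast. There are a constant $C_0(d,\Lambda)$ and functions $a_n^\parallel,a_n^\perp,\bar b_n:[0,\infty)\to[1/C_0,C_0]$, depending only on the construction, with $a_n^\parallel(0)=a_n^\perp(0)$, such that for every regular density the graphs follow*
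$$A_n=f^{1-2/d}\big[a_n^\parallel(|\nabla\ell|)P+a_n^\perp(|\nabla\ell|)(\mathrm{Id}-P)\big],\qquad b_n=f\,\bar b_n(|\nabla\ell|). \tag{4}$$
*Here $P$ is the orthogonal projection onto the span of $\nabla\ell$.*

*(b) Conversely, let $m\gg n^{2/(d+2)}$. Take continuous functions $a^\parallel,a^\perp,\bar b$, bounded above and below by positive constants, with $a^\parallel(0)=a^\perp(0)$. Some scale-free $m$-local construction of bounded contrast follows (4) with these functions, up to constant factors in $A$ and $b$.*

The proof is in the appendix. The main feature of (4) is that it is unchanged when $\nabla\ell$ is replaced by $-\nabla\ell$. A rule that weakens the graph across a valley therefore also weakens it across a ridge.

**Theorem 2.** *There is a constant $C_d$, depending only on $d$, with the following property. If $m\ll n^{4/(d+4)}$, then on $f_\alpha$ every scale-free $m$-local construction of bounded contrast satisfies*
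$$\mathbb P(\mathrm{err}_n\ge1-C_d\,\alpha)\to1 .$$

*Proof.* In this proof $C$ depends only on $d$. In particular it does not depend on $\Lambda$.

By Theorem 1, the coefficients depend only on $x^1$, and $A_n$ is diagonal. Write $a$ for its first diagonal entry and $b=b_n$. Let $I_1=[\frac12,\frac34]$ and $I_2=[\frac34,1]$. We have $\theta'\ge1$ everywhere and $\theta'=2\pi$ on $I_1\cup I_2$. Hence every measurable $F\ge0$ satisfies
$$\int_0^1F(|\cos\theta(x)|)\,dx\le6\int_0^{\pi/2}F(\cos t)\,dt=12\pi\int_{I_l}F(|\cos\theta(x)|)\,dx,\qquad l=1,2 .$$
Since $\frac12\le\ell\le\frac32$, equations (1) and (4) give
$$\int_0^1\frac1a\le C\int_{I_1}\frac1a,\qquad \int_0^1b\le C\int_{I_2}b. \tag{5}$$

*Reduction to one dimension.* Split $H^1$ into the functions of $x^1$ alone and the functions with mean zero on every slice $\{x^1=\text{const}\}$. These subspaces are orthogonal for $\mathcal E$, in $L^2(b)$ and in $L^2(f)$.

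On the first subspace we have a Sturm–Liouville problem with eigenvalues $0<\nu<\nu'<\cdots$. Let $\phi$ be the eigenfunction for $\nu$ with $\phi(0)=1$. The gap $\nu'-\nu$ stays away from zero as $n$ varies. Otherwise Gronwall's inequality would make the two eigenfunctions, both normalized to equal 1 at 0, uniformly close along a subsequence. They are uniformly Lipschitz, so this would contradict their orthogonality.

Now $\mu_2\le\nu$. Thus $u^1$ and $u^2$ are within $o_P(1)$ of a deterministic space of bounded dimension, spanned by $1$, $\phi$ and eigenfunctions with zero slice means. These functions are bounded in $H^1$, hence in $L^p$ for some $p>2$. The weak law of large numbers therefore replaces their empirical inner products by those of $L^2(f)$.

The functions with zero slice means do not help to approximate the indicator of $\{x^1<\alpha\}$. By Cauchy–Schwarz, it suffices to prove
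$$\sup_{[0,1/2]}g^2\le C\int_0^1g^2\qquad\text{for all }g\in\operatorname{span}(1,\phi). \tag{6}$$

*Proof of (6).* The function $\phi$ changes sign exactly once, say at $z$. The current
$$J(x)=-a\phi'(x)=\nu\int_0^xb\phi=-\nu\int_x^1b\phi$$
is nonnegative, increases on $[0,z]$, and decreases on $[z,1]$. In particular, $\phi$ is decreasing.

Let $x\le\frac12$ and $y\in I_1$. If $y\le z$, then $J(y)\ge J(x)$. If $y>z$, we use that $|\phi|$ increases on $[z,1]$, together with (5):
$$J(y)=\nu\int_y^1b|\phi|\ \ge\ \frac{\int_y^1b}{\int_z^1b}\,J(z)\ \ge\ \frac{J(x)}C .$$
The first inequality in (5) now gives
$$\phi(0)-\phi(\tfrac12)=\int_0^{1/2}\frac Ja\le C\int_{I_1}\frac Ja=C\big(\phi(\tfrac12)-\phi(\tfrac34)\big).$$
Put $M=\max(|g(\frac12)|,|g(\frac34)|)$. The last display shows that $|g|\le CM$ on $[0,\frac12]$. Since $g$ is monotone, $|g|\ge M$ either on all of $[0,\frac12]$ or on all of $I_2$. This proves (6). ∎

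The exponent cannot be improved.

**Theorem 3.** *Let $m\gg n^{4/(d+4)}$, and let $f$ be a Morse density with $K$ clusters. Fix a sufficiently small $\delta>0$, depending on $f$, and any $\eta>0$. For every sufficiently large fixed $\beta$, the flow graph satisfies*
$$\mathbb P\big(\mathrm{err}_n\le\eta\ \text{ and }\ \lambda_K\le\eta\,\lambda_{K+1}\big)\to1 .$$

*Proof.* Let $U=\{|\nabla\ell|<\delta,\ \lambda_{\max}(G)<\delta\}$. For small $\delta$, the inverse function theorem shows that $\{|\nabla\ell|<\delta\}$ consists of one Lipschitz domain around each critical point of $\Omega_1$, multiplied by $\Omega_2$. On their closures, $\lambda_{\max}(G)\le0$ near the modes and $\lambda_{\max}(G)>\delta$ near the other critical points. So $U$ is a union of Lipschitz domains $U_1,\dots,U_K$, with $U_j$ at positive distance from $\Omega\setminus\mathcal C_j$.

By Lemma 5(b) below, the graphs follow a fixed pair $(A,b)$. The cone has aperture of order $\beta^{-1/2}$, so it adds only $O(1)$ to $A$ in directions orthogonal to the gradient. Hence
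$$\mathcal E(v)\asymp\int_\Omega|\nabla v|^2+\beta\int_\Omega(\nabla\ell\cdot\nabla v)^2+\beta^2\int_U|\nabla v|^2,\qquad c\beta^2\mathbb I_U\le b\le C(\beta+\beta^2\mathbb I_U).$$
The constants do not depend on $\beta$. We now let $\beta\to\infty$.

*The gap.* Suppose that on each $U_j$ a function $z$ either has mean zero or vanishes on half of $U_j$. The Poincaré inequalities on $\Omega$ and on the $U_j$ give
$$\|z\|^2_{L^2(\Omega)}+\beta^2\|z\|^2_{L^2(U)}\le C\mathcal E(z). \tag{7}$$
Thus $\int bz^2\le C\beta\mathcal E(z)$, and the min–max principle gives $\mu_{K+1}\ge c/\beta$.

*Small eigenvalues.* Work in $\Omega_1$. Because the gradient points inward, the basins extend to a neighborhood of $\bar\Omega_1$. Their complement $Z$ there is relatively closed. It is null by the stable manifold theorem.

Put $X=\nabla\ell$ and $\psi_j=\mathbb I_{\mathcal C_j}*\varrho_\tau$, where $\varrho_\tau$ is a smooth mollifier of width $\tau=\beta^{-1/2}$. The basins are invariant under the flow, so $X\cdot\nabla\mathbb I_{\mathcal C_j}=0$ in distributions. As in the commutator estimate of DiPerna and Lions [20],
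$$X\cdot\nabla\psi_j(x)=\int_{\mathcal C_j}\big[(X(x)-X(y))\cdot\nabla\varrho_\tau(x-y)+\operatorname{div}X(y)\,\varrho_\tau(x-y)\big]dy=O(1).$$
Also $|\nabla\psi_j|\le C/\tau$, and $\nabla\psi_j$ vanishes outside the $\tau$-neighborhood of $Z$, whose measure tends to zero. Hence $\mathcal E(\psi_j)=o(\beta)$. Since $\psi_j$ equals 1 on $U_j$ and 0 on the other $U_i$, we obtain $\mu_K=o(1/\beta)$.

*Eigenfunctions.* Let $v$ be one of the first $K$ eigenfunctions, with eigenvalue $\mu$, rescaled so that $\int bv^2=\beta^2$. Then $\mathcal E(v)=o(\beta)$. Its means $c_j$ over the $U_j$ are bounded, and
$$\|v-c_j\|_{L^2(U_j)}\to0,\qquad \|X\cdot\nabla v\|_{L^2(\Omega)}\to0 .$$
The flow of $-X$ carries any compact part of the $j$-th basin into $U_j$ in a fixed time, with Jacobians bounded above and below. Integrating along trajectories shows that $v-c_j\to0$ in $L^2$ on that part.

To control the rest of $\Omega$, put $M=1+\max_j|c_j|$ and $z=(v-M)_+$. For large $\beta$, (7) applies to $z$. Testing the eigenvalue equation with $z$ gives
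$$\mathcal E(z)=\mu\int bz^2+\mu M\int bz\le C\mu\beta\big(\mathcal E(z)+\mathcal E(z)^{1/2}\big).$$
Since $\mu\beta\to0$, we get $\mathcal E(z)\to0$, and so $\|z\|_{L^2}\to0$. The same holds for $-v$. Therefore
$$\Big\|v-\sum_jc_j\mathbb I_{\mathcal C_j}\Big\|_{L^2(\Omega)}\to0 .$$

The $K$ eigenfunctions give $K$ vectors $(c_1,\dots,c_K)$. They are asymptotically orthonormal for the weights $\beta^{-2}\int_{U_j}b\asymp1$, so their matrix has a bounded inverse. Each $\mathbb I_{\mathcal C_j}$ is thus within $o(1)$ in $L^2$ of $\operatorname{span}(v_1,\dots,v_K)$.

Finally, fix a large $\beta$ and let $n\to\infty$. Because of the gap, $u^1,\dots,u^K$ approach this $K$-dimensional span. They are orthonormal for $V$, which is comparable to $\|\cdot\|_n^2$, so the angle between the two spans tends to zero. The law of large numbers completes the proof. ∎

We next return to ranks. Let $p(x)=\int_{\{f\le f(x)\}}f$. Following [1], put $R(x_i)=\frac1n\#\{j:D_k(x_i)\le D_k(x_j)\}$. Consider the unweighted RMD graph that joins $x_i$ to its $k$ nearest neighbors if $R(x_i)\le\tau$, and to its $\beta k$ nearest neighbors otherwise.

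**Theorem 4.** *(a) For every $\alpha\in(0,\frac14)$ and $\eta>0$ there are $\tau$ and $\beta$ such that, on $f_\alpha$, this RMD graph has $\mathbb P(\mathrm{err}_n\le\eta)\to1$ whenever $\log n\ll k\ll n$.*

*(b) Let $m\ll n^{2/(d+2)}$ and let $f$ be regular. Every $m$-local construction of bounded contrast, scale-free or not, follows*
$$A_n=a_n(p)f^{1-2/d}\,\mathrm{Id},\qquad b_n=\bar b_n(p)f$$
*for some profiles $a_n,\bar b_n:[0,1]\to[1/C_0,C_0]$. The profiles may depend on $f$ and need not be monotone.*

So on $f_\alpha$, one global ranking achieves what no scale-free rule of bounded contrast achieves with $o(n^{4/(d+4)})$ neighbors.

The limits of the explicit graphs come from the next lemma. Its formulas are the expected ones; compare [5, 6].

**Lemma 5.** *(a) Let the weights, local or not, satisfy (2) with probability tending to one. Let $\kappa(x,z)$ be bounded, measurable, even in $z$, and zero for large $|z|$. Suppose that*
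$$\frac1{nk}\sum_{i\ne j}\Big|w_{ij}-\kappa\Big(x_i,\frac{x_j-x_i}r\Big)\Big|\to0\quad\text{in probability}. \tag{8}$$
*Then the graphs follow $A=f^2\int\kappa\,zz^Tdz$ and $b=f^2\int\kappa\,dz$.*

*(b) Let the weights be given by (3). Suppose that $1\le\Psi\le\Lambda$, that $\Psi$ is even in $z$, and that it is continuous at $(\nabla\ell(x),G(x),z)$ for almost every $(x,z)$. Assume $m\gg n^{4/(d+4)}$, or only $m\gg n^{2/(d+2)}$ if $\Psi$ ignores $G$. Then the graphs follow*
$$A=\omega_d^{-2/d}f^{1-2/d}\operatorname{avg}_{\mathbb B}\big[\Psi(\nabla\ell,G,z)\,zz^T\big],\qquad b=f\operatorname{avg}_{\mathbb B}\Psi(\nabla\ell,G,z).$$

## APPENDIX: SUPPLEMENTARY MATERIAL

Constants may depend on $f$, $\Omega$ and $\Lambda$. Random limits are in probability. For a symmetric matrix $M$, we write $(M)_+$ for the positive part of its largest eigenvalue.

**The good event.** Let $\epsilon=c_0r$, with $c_0$ a small constant. Since $k\gg\log n$, Chernoff's bound and a union bound over a net give an event of probability tending to one with the following property. Every ball $B(x,\rho)$ with $x\in\Omega$ and $\epsilon\le\rho\le1$ contains between $cn\rho^d$ and $Cn\rho^d$ sample points, where $c,C$ do not depend on $c_0$.

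We work on this event. By (2), $w_{ij}\ge1$ whenever $0<|x_i-x_j|\le4\epsilon$, every edge has length at most $Cr$, and $V(u)\asymp\|u\|_n^2$.

**Interpolation.** Fix a smooth $\psi$ with $\mathbb I_{\mathbb B}\le\psi\le\mathbb I_{2\mathbb B}$. For $x\in\Omega$, put
$$\tilde u(x)=\frac{\sum_i\psi((x-x_i)/\epsilon)\,u_i}{\sum_i\psi((x-x_i)/\epsilon)},\qquad S(x)=\frac1{k^2}\sum_{x_i,x_j\in B(x,2\epsilon)}(u_i-u_j)^2 .$$
By Cauchy–Schwarz, both $r^2|\nabla\tilde u(x)|^2$ and $\frac1k\sum_{x_i\in B(x,\epsilon)}(u_i-\tilde u(x))^2$ are at most $CS(x)$. Also $\int S\le Cr^2E(u)$. Hence
$$\|\tilde u\|^2_{H^1(\Omega)}\le C(E(u)+V(u)),\qquad \frac1n\sum_i\operatorname{avg}_{B(x_i,\epsilon)\cap\Omega}(u_i-\tilde u)^2\le Cr^2E(u). \tag{9}$$
Similarly, $\frac1n\sum_i\operatorname{avg}_{B(x_i,\epsilon)\cap\Omega}g^2\le C\int_\Omega g^2$ for every $g$.

**Cell problems.** Let $Q$ be a cube of side $t$, with $t/r$ large and $3Q\subset\Omega$. Let $E_Q$ be the part of the sum $E$ with $x_i\in Q$. Call $\varphi$ *admissible* if it vanishes at the sample points outside $Q$ and at all their graph neighbors. Define
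$$\xi\cdot\mathbf a(Q)\xi=\frac1{|Q|}\min_{\varphi\text{ admissible}}E_Q(\xi\cdot x+\varphi),\qquad \mathbf b(Q)=\frac1{nk|Q|}\sum_{x_i\in Q}\sum_jw_{ij},$$
and put $\mathbf c(Q)=\operatorname{diag}(\mathbf a(Q),\mathbf b(Q))$. By truncation, a minimizer can be chosen with $|\varphi|\le Ct|\xi|$.

We have
$$c\,\mathrm{Id}\preceq\mathbf c(Q)\preceq C\,\mathrm{Id}. \tag{10}$$
Only the lower bound on $\mathbf a$ needs an argument. Let $u=\xi\cdot x+\varphi$, and let $Q^+$ be $Q$ with each face moved outward by $2\epsilon$. The pointwise bound on $\nabla\tilde u$ gives
$$\int_{Q^+}|\nabla\tilde u|^2\le CE_Q(u)+Crt^{d-1}|\xi|^2.$$
On $\partial Q^+$ we have $\tilde u=\xi\cdot x+O(r|\xi|)$. So the mean of $\nabla\tilde u$ over $Q^+$ is $\xi+O(r|\xi|/t)$, and Jensen's inequality gives the bound.

If the cubes $Q_l\subset Q$ are disjoint, the sum of their minimizers is admissible for $Q$. Therefore
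$$\mathbf c(Q)\preceq\sum_l\frac{|Q_l|}{|Q|}\mathbf c(Q_l)+C\,\frac{\#\{i:x_i\in Q\setminus\bigcup_lQ_l\}}{n|Q|}\,\mathrm{Id}. \tag{11}$$

A cube of the grid $t\mathbb Z^d$ is *interior* if $3Q\subset\Omega$. Let $\mathbf c_t=\operatorname{diag}(\mathbf a_t,\mathbf b_t)$ equal $\mathbf c(Q)$ on each interior cube $Q$, and zero elsewhere. The following lemma is proved last.

**Lemma 6.** *Let the weights satisfy (2) with probability tending to one. Let $\bar{\mathbf c}_n=\operatorname{diag}(A_n,b_n)$ be deterministic and uniformly bounded above and below by positive constants. Suppose there are deterministic scales $r\ll t_n,t_n'\ll1$ such that, for every fixed integer $j\ge0$,*
$$\int_\Omega(\bar{\mathbf c}_n-\mathbf c_{2^jt_n})_+\to0,\qquad \int_\Omega(\mathbf c_{2^jt_n'}-\bar{\mathbf c}_n)_+\to0. \tag{12}$$
*Then the graphs follow $(A_n,b_n)$.*

### Proof of Theorems 1(a) and 4(b)

For Theorem 1(a), put $s(x)=\nabla\ell(x)$ and $e=4$. For Theorem 4(b), put $s(x)=0$ and $e=2$. In both cases the assumption on $m$ says that $nh^{d+e}\to0$. Choose $H$, independently of $f$, with
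$$\Gamma:=H/h\to\infty,\qquad nH^{d+e}\to0 .$$

**Step 1: the local model.** Let $\Pi(\ell_0,s)$ be the Poisson process of intensity $n(\ell_0+s\cdot y)^{-d}$ on $\{\ell_0+s\cdot y>0\}$. Fix $x\in\Omega$. Inside $B(0,H)$, the sample recentered at $x$ is within $o(1)$ of $\Pi(\ell(x),s(x))$ in total variation.

Indeed, replacing the binomial number of points in this ball by a Poisson number costs $O(H^d)$. The two Poisson intensities then differ by a factor $1+O(H^{e/2})$. The squared Hellinger distance between Poisson laws is at most the squared $L^2$ distance between the square roots of their intensities. Here this is $O(nH^{d+e})=o(1)$.

For $y$ in the domain of the process, consider the similarity
$$S_y(z)=y+\sigma_yz,\qquad \sigma_y=1+s\cdot y/\ell_0 .$$
Since $\ell_0+s\cdot S_y(z)=\sigma_y(\ell_0+s\cdot z)$, it preserves the law of $\Pi(\ell_0,s)$. It also preserves the rule. In Theorem 1(a) this holds because the rule is scale-free, and in Theorem 4(b) because $S_y$ is a translation.

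**Step 2: the coefficients.** All cubes below have sides of order between $h\Gamma^{1/5}$ and $h\Gamma^{4/5}$. Put $\zeta=\max(\Gamma^{-1/10},\sqrt H)$, so that $\zeta\to0$.

Let $\mathbf c^\circ(Q)=\operatorname{diag}(\mathbf a^\circ,\mathbf b^\circ)$ be $\mathbf c(Q)$ computed using only the points in the concentric cube $(1+\zeta)Q$. Set it to zero if that cube holds at most $m$ points or infinitely many. On the good event $\mathbf c^\circ(Q)=\mathbf c(Q)$, because all $m$-neighborhoods have radius $O(h)$ and the added margin is much wider.

After dividing lengths by $\ell_0$, the intensity in the window is $n(1+o(1))$. There (10) holds with constants depending only on $d$ and $\Lambda$. So for some $C_0(d,\Lambda)$, with probability tending to one, the eigenvalues of $\ell_0^{d-2}\mathbf a^\circ$ and the number $\ell_0^d\mathbf b^\circ$ lie in $[2/C_0,C_0/2]$ for all the cubes we use.

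Clip these numbers to $[1/C_0,C_0]$, and let $F(Q;\ell_0,s)$ be the mean of the clipped $\mathbf c^\circ(Q)$ under $\Pi(\ell_0,s)$. Let $Q^*$ be the centered cube of side $\ell(x)h\Gamma^{3/5}$. Define
$$\bar{\mathbf c}_n(x)=\int_{O(d)}F\big(OQ^*;\ell(x),s(x)\big)\,dO,$$
where $dO$ is the Haar probability measure. As a function of $(\ell_0,s)$, this is equivariant under orthogonal maps of $s$.

For a scale-free rule, dilating the points and the cube by $\ell_0$ multiplies $\mathbf a$ by $\ell_0^{2-d}$ and $\mathbf b$ by $\ell_0^{-d}$. The same dilation maps $\Pi(1,s)$ to $\Pi(\ell_0,s)$. Together with equivariance, this gives the form (4).

When $s=0$, equivariance makes $A_n$ a multiple of the identity, and both coefficients depend only on $f(x)$. Since $f$ is continuous and $\Omega$ is connected, $p(x)$ is a strictly increasing function of $f(x)$. This gives the form in Theorem 4(b).

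It remains to verify (12). We now suppress the parameters of $F$.

**Step 3: comparing two cubes.** Let $Q$ and $Q'$ contain the origin, have arbitrary orientations, and have sides $t\gg t'$. We claim that under $\Pi(\ell_0,s)$,
$$(\mathbf c^\circ(Q)-F(Q'))_+\to0,\qquad\text{and hence}\qquad (F(Q)-F(Q'))_+\to0. \tag{13}$$

Let $y$ run over a lattice in $B(0,H)$ that is aligned with $Q'$ and has spacing $(1+2\zeta)t'$. Keep the cubes $S_yQ'$ that lie in $Q$. We have $\sigma_y=1+O(H)$ and $H\ll\zeta$, so their $(1+\zeta)$-enlargements are disjoint. Their number tends to infinity, and they cover all but a vanishing fraction of $Q$.

The matrices $\mathbf c^\circ(S_yQ')$ are therefore independent. By Step 1, each has the law of $\mathbf c^\circ(Q')$, up to deterministic factors $1+O(H)$ in its two blocks. With probability tending to one, clipping changes none of them. Now (11), Markov's inequality for the uncovered points, and the weak law for bounded independent variables give (13).

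**Step 4: the second condition in (12).** Take $t_n'=h\Gamma^{4/5}$. Fix $x$ and $O$. Apply Step 1 and (13), with $Q$ the recentered grid cube of side $2^jt_n'$ containing $x$ and with $Q'=OQ^*$. This gives
$$(\mathbf c_{2^jt_n'}(x)-F(OQ^*))_+\to0.$$
Average over $O$ and $x$, using the convexity of $(\cdot)_+$ and bounded convergence on the good event.

**Step 5: the first condition in (12).** In this step, expectations are restricted to the good event. By (10) and (11), the function
$$\Phi(t)=\mathbb E\int_\Omega\operatorname{tr}\mathbf c_t$$
is bounded and satisfies $\Phi(2t)\le\Phi(t)$.

The interval $[h\Gamma^{1/5},h\Gamma^{2/5}]$ contains $q$ consecutive blocks of $2q$ dyadic steps each, for some $q\to\infty$. On one of these blocks, say $[t^-,4^qt^-]$, the function $\Phi$ drops by at most $C/q$. Put
$$t_n=2^qt^-,\qquad t=2^jt_n,\qquad \mathbf g(x)=\mathbb E\,\mathbf c_{t^-}(x).$$

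By Step 1, $\mathbf g(x)=F(Q')+o(1)$, where $Q'$ is the recentered grid cube of side $t^-$ containing $x$. Both $t$ and the side of $Q^*$ are much larger than $t^-$. Thus (13) and bounded convergence give
$$\int(\bar{\mathbf c}_n-\mathbf g)_+\to0,\qquad \mathbb E\int(\mathbf c_t-\mathbf g)_+\to0 .$$
The choice of block gives $\mathbb E\int\operatorname{tr}(\mathbf g-\mathbf c_t)\to0$.

Every symmetric matrix of size $d+1$ satisfies $(M)_+\le\operatorname{tr}M+(d+1)(-M)_+$. Hence $\mathbb E\int(\mathbf g-\mathbf c_t)_+\to0$. Adding the bound on $(\bar{\mathbf c}_n-\mathbf g)_+$ proves the first condition in (12). Lemma 6 completes the proof. ∎

### Proof of Lemma 5

(a) By (2) and (8), $\kappa\ge0$ almost everywhere and $\kappa\ge1$ for small $|z|$. So $A$ and $b$ are bounded below.

Write $z_{ij}=(x_j-x_i)/r$. Since $\kappa$ is even and translations are continuous in $L^1$, (8) remains true with $w_{ji}$ in place of $w_{ij}$. Let $\pi$ be a polynomial. Given $x_i$, the sum $\frac1k\sum_{j\ne i}\kappa(x_i,z_{ij})\pi(z_{ij})$ has variance $O(1/k)$, and its mean tends to $f(x_i)\int\kappa(x_i,z)\pi(z)\,dz$. Taking $\pi$ linear shows that
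$$\Delta:=\frac1n\sum_i\Big|\frac1k\sum_j(w_{ij}+w_{ji})z_{ij}\Big|\to0 .$$

Let $t=Lr$ with $L$ large and fixed. Each interior cube contains of order $k\to\infty$ points. Taking $\pi$ constant and quadratic, and applying the law of large numbers in each cube, gives
$$\int|\mathbf b_t-b|\to0,\qquad \sum_Q\Big|E_Q(\xi\cdot x)-\int_Q\xi\cdot A\xi\Big|\to0 .$$

For the minimizer $\varphi_Q$, the Euler equation gives
$$|Q|\,\xi\cdot\mathbf a(Q)\xi=E_Q(\xi\cdot x)+E_Q(\xi\cdot x,\varphi_Q),$$
where the last term is the associated bilinear form. Summation by parts and $|\varphi_Q|\le Ct|\xi|$ yield $\sum_Q|E_Q(\xi\cdot x,\varphi_Q)|\le CL|\xi|^2\Delta$.

So $\mathbf c_{Lr}\to\operatorname{diag}(A,b)$ in $L^1$ for each fixed large $L$. Letting $L$ grow slowly through powers of two gives (12), and Lemma 6 applies.

(b) Condition on $x_i=x\in\Omega$. Then $D_m(x)/h_0\to\ell(x)$ and $D_k(x)/r\to\rho(x):=\omega_d^{-1/d}\ell(x)$. Given also $D=D_m(x)$, the $m-1$ rescaled neighbors are, in random order, i.i.d. on $\mathbb B$ with density proportional to
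$$1+D\,\frac{\nabla f(x)}{f(x)}\cdot z+\frac{D^2}2\,z^T\frac{\nabla^2f(x)}{f(x)}z+o(D^2).$$
We have $\operatorname{avg}_{\mathbb B}zz^T=\mathrm{Id}/(d+2)$, and $\mathbf q$ is even with mean zero. Hence the conditional means of $\hat s$ and $\hat G$ tend to $-\ell\nabla f/(d\,f)=\nabla\ell$ and to $G$. Their variances are $O(1/(mh^2))$ and $O(1/(mh^4))$. These tend to zero under the respective assumptions on $m$.

Put $\kappa(x,z)=\Psi(\nabla\ell,G,z/\rho)\,\mathbb I\{|z|\le\rho\}$. Let $\mathrm{osc}_\eta(x,z)$ be its oscillation when the parameters $\nabla\ell,G,\rho$ vary by at most $\eta$.

The points at which a parameter in use has estimation error above $\eta$ form a vanishing fraction of the sample, and each contributes $O(1/n)$ to (8). The other points contribute at most $C\iint\mathrm{osc}_\eta$ in expectation. This tends to zero with $\eta$, by almost everywhere continuity. So (8) holds, and a change of variables in (a) gives the formulas. ∎

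### Proof of Theorem 1(b)

Let $\bar A(s)$ be the matrix in brackets in (4), with $s$ in place of $\nabla\ell$. Choose $c_1$ with $c_1\bar A\succeq2\,\mathrm{Id}$. Then choose $c_2$ so large that
$$g(s):=c_2\bar b(|s|)-1\ge1,\qquad M(s):=\frac{c_1\bar A(s)-\mathrm{Id}}{g(s)}\preceq\mathrm{Id}.$$
In (3), use
$$\Psi(s,z)=1+g(s)\,(\det M(s))^{-1/2}\,\mathbb I\{z\in M(s)^{1/2}\mathbb B\}.$$
This rule is $m$-local and scale-free, and it has bounded contrast. Direct integration gives $\operatorname{avg}_{\mathbb B}\Psi=c_2\bar b$ and $\operatorname{avg}_{\mathbb B}\Psi zz^T=c_1\bar A/(d+2)$. Apply Lemma 5(b). ∎

### Proof of Theorem 4(a)

Since $k\gg\log n$, for each fixed $c>0$ we have $D_{ck}/r\to(c/(\omega_df))^{1/d}$ uniformly on compact subsets of $\Omega$. The level sets of $f_\alpha$ are null, so $R\to p$ uniformly on compact subsets too.

Put $\rho=1$ on $\Sigma=\{p\le\tau\}$ and $\rho=\beta$ elsewhere. Then (8) holds with $\kappa=\mathbb I\{\omega_df|z|^d\le\rho\}$. The graphs follow
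$$A=c\,\rho^{1+2/d}f^{1-2/d}\,\mathrm{Id},\qquad b=\rho f.$$

By (1), $\ell(\alpha)>\ell(0)$ and $\ell(\alpha)>\ell(\frac12)=\ell(1)$. So the valley is the only global minimum of $f_\alpha$ in the variable $x^1$. For small $\tau$, the set $\Sigma$ is therefore a slab of mass $\tau$ around it. Fix such a $\tau$ and let $\beta\to\infty$.

A test function of $x^1$ that is constant on each side of the slab gives $\mu_2\le C/\beta$. The Poincaré inequalities on the two sides and on $\Omega$ give $\mu_3\ge c$. Hence $v_2$ is a multiple of the monotone Sturm–Liouville eigenfunction $\phi$.

Normalize by $\int b\phi^2=\beta$. Then $\mathcal E(\phi)\le C$, so $\int|\phi'|^2\to0$ outside the slab. Thus $\phi$ is uniformly close to a constant on each side, and it lies between these constants in the slab, up to $o(1)$. The normalization and $\int b\phi=0$ keep the two constants apart.

An affine function of $\phi$ therefore approximates either cluster indicator with squared $L^2(f)$ error at most $\tau+o(1)$. Choose $\tau$ small and then $\beta$ large. Pass to the graph as at the end of the proof of Theorem 3. ∎

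### Proof of Lemma 6

We extend functions from $H^1(\Omega)$ to $H^1(\mathbb R^d)$ by a fixed bounded linear operator. We write $g_t=g*\varrho_t$ for a smooth even mollifier $\varrho$.

**Step 1: two approximations.** Let $\|g\|_{H^1(\mathbb R^d)}\le M$ and $\eta>0$. Let $P_t$ denote averaging over the grid cubes of side $t$.

**(F)** *Among any $J(M,\eta)$ consecutive dyadic scales there is a $t$ with*
$$t^{-1}\|g-g_t\|_2+\|\nabla g_t-P_t\nabla g\|_2\le\eta .$$

Indeed, Plancherel's identity gives the following elementary form of Dorronsoro's estimate [18]:
$$\sum_{t\in t_02^{\mathbb Z}}\big(t^{-2}\|g-g_t\|_2^2+t^2\|\nabla^2g_t\|_2^2\big)\le CM^2 .$$
So one of any $J$ terms is at most $CM^2/J$. The Poincaré inequality gives $\|\nabla g_t-P_t\nabla g_t\|_2\le Ct\|\nabla^2g_t\|_2$. In each cube, integrate by parts against a cutoff whose boundary layer has relative width $\tau$. This gives
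$$\|P_t\nabla(g-g_t)\|_2\le C(\tau t)^{-1}\|g-g_t\|_2+C\tau^{1/2}M .$$
Choosing $\tau$ small and then $J$ large proves (F).

**(T)** *There is a function $g^\flat$ with $\|g^\flat\|_{W^{1,\infty}}\le T(M,\eta)$ such that*
$$\|g-g^\flat\|_2\le\eta,\qquad \int_{\{g\ne g^\flat\}}|\nabla g^\flat|^2\le\eta.$$

Let $Z_L$ be the set where the maximal function of $|g|+|\nabla g|$ exceeds $L$. The Lipschitz truncation lemma [19] says that $g$ agrees almost everywhere outside $Z_L$ with a function of $W^{1,\infty}$ norm at most $CL$. The maximal inequality gives $\sum_{L\in2^{\mathbb N}}L^2|Z_L|\le CM^2$. Hence $L^2|Z_L|$ is as small as required for some $L$ bounded in terms of $M$ and $\eta$. By Sobolev embedding, $\int_{Z_L}g^2$ is then small as well. This proves (T).

**Step 2: the volume term.** For $g$ bounded in $W^{1,\infty}$, we have $V(g)=\int\mathbf b_tg^2+o(1)$ for both $t=t_n$ and $t=t_n'$. The two conditions in (12) then give
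$$V(g)-\int b_ng^2\to0, \tag{14}$$
uniformly over such $g$.

Now suppose $E(u)+V(u)\le C$, and let $g=\tilde u$. For fixed $\delta$, (14) applies to $g_\delta$. By (9), $\|u-g_\delta\|_n+\|g-g_\delta\|_2\le C\delta+o(1)$. Letting $\delta\to0$ gives, uniformly over such $u$,
$$V(u)-\int b_n\tilde u^2\to0. \tag{15}$$

**Step 3: the lower bound.** Fix $i$; constants may now depend on it. Testing with fixed smooth functions of disjoint supports shows that $\lambda_i\le C$. Choose $u\in\operatorname{span}(u^1,\dots,u^i)$ with $V(u)=1$ such that $g=\tilde u$ is orthogonal to $v_1,\dots,v_{i-1}$ in $L^2(b_n)$.

Apply (F) to $g$ among the scales $2^jt_n$, $0\le j<J$. The selected scale $t$ is random, but (12) holds simultaneously for these finitely many scales.

On an interior cube $Q$, let $L_Q$ be the affine function with slope $\xi_Q=P_t\nabla g|_Q$ and with the same mean as $g_t$. By (F) and the Poincaré inequality,
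$$\sum_Q\|g-L_Q\|_{L^2(Q)}^2\le C\eta^2t^2. \tag{16}$$

Let $\tau=\sqrt\eta$. Take a cutoff $0\le\chi\le1$, supported in $Q$, with $|\nabla\chi|\le C/(\tau t)$. Let it vanish within $\tau t$ of $\partial Q$ and equal 1 at depth $2\tau t$ or more. For large $n$, the function $\varphi=\chi(u-L_Q)$ is admissible.

On an edge from $x$ to $y$, write $\partial$ for the increment. Then
$$\partial(L_Q+\varphi)=\big[\chi(y)\,\partial u+(1-\chi(y))\,\partial L_Q\big]+(u-L_Q)(x)\,\partial\chi .$$
By convexity, the total energy of the bracket over all cubes is at most
$$E(u)+C\tau\sum_Q|Q||\xi_Q|^2\le E(u)+C\tau.$$
If $\partial\chi\ne0$, then $B(x,\epsilon)\subset Q$, and $L_Q(x)$ is the mean of $L_Q$ over this ball. By (9) and (16), the total energy of the last term is at most $C(r^2+\eta^2t^2)/(\tau t)^2=C\eta+o(1)$.

The definition of $\mathbf a(Q)$, the triangle inequality and (F) now give
$$\int\nabla g_t\cdot\mathbf a_t\nabla g_t\le\sum_Q|Q|\,\xi_Q\cdot\mathbf a(Q)\xi_Q+C\eta\le\lambda_i+C\sqrt\eta+o(1).$$

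Let $z=(g_t)^\flat$. By (T) and the first condition in (12),
$$\mathcal E(z)\le\int\nabla z\cdot\mathbf a_t\nabla z+T^2\int(A_n-\mathbf a_t)_+\le\lambda_i+C\sqrt\eta+o(1).$$
On the other hand, $\|z-g\|_2\le\eta+o(1)$. The orthogonality of $g$ and (15) give $\mathcal E(z)\ge\mu_i(1-C\eta-o(1))$. Since $\eta$ is arbitrary,
$$\lambda_i\ge\mu_i-o(1). \tag{17}$$

**Step 4: the upper bound.** The eigenfunction $v_i$ is bounded in $H^1$ uniformly in $n$. Put $g=v_i^\flat$, and apply (F) to it among the scales $2^jt_n'$. Let $\xi_Q=P_t\nabla g|_Q$, let $\varphi_Q$ be the minimizer for $(Q,\xi_Q)$, and define on the sample
$$\hat v_i=g_t+\sum_{Q\text{ interior}}\varphi_Q .$$
Then $|\hat v_i-g|\le CTt\to0$. Edges that start outside the interior cubes contribute $o(1)$ to $E(\hat v_i)$.

The function $\nabla g_t$ is bounded by $T$ and is $CT/t$-Lipschitz. Therefore
$$\sum_QE_Q(g_t-\xi_Q\cdot x)\le C\|\nabla g_t-P_t\nabla g\|_2^2+CT^2r/t\le C\eta^2+o(1).$$
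Apply the triangle inequality, Jensen's inequality on each cube, the second condition in (12), and (T). This gives
$$E(\hat v_i)\le\int\nabla g\cdot\mathbf a_t\nabla g+C\eta+o(1)\le\mathcal E(g)+C\eta+o(1)\le\mu_i+C\eta+o(1).$$

Both $g$ and $v_i$ are deterministic, so $\mathbb E\|g-v_i\|_n^2\le C\eta^2$. Use (14) and polarization, and let $\eta\to0$ slowly. We obtain
$$\|\hat v_i-v_i\|_n\to0,\qquad V(\hat v_i,\hat v_j)\to\mathbb I\{i=j\},\qquad E(\hat v_i)\le\mu_i+o(1).$$
Orthonormalizing finitely many of the $\hat v_i$ preserves these properties.

**Step 5: eigenvalues and eigenvectors.** Let $\mathcal P$ be the $V$-orthogonal projection onto $\operatorname{span}(\hat v_1,\dots,\hat v_l)$. Expanding in the graph eigenbasis gives
$$\sum_{j\le l}E(\hat v_j)-\sum_{j\le l}\lambda_j\ \ge\ (\lambda_{l+1}-\lambda_l)\sum_{j\le l}V(u^j-\mathcal Pu^j)\ \ge\ 0. \tag{18}$$
With Step 4 and (17), this shows that $\lambda_j-\mu_j\to0$ for every $j$, and that the left side of (18) tends to zero.

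Fix $i$ and $\gamma$. The uniform bounds on the coefficients give an integer $l_0$ with $\mu_{l_0}>\mu_i+\gamma$ for all $n$. So for each $n$ there is an $l$ with
$$i\le l<l_0,\qquad \mu_l\le\mu_i+\gamma,\qquad \mu_{l+1}-\mu_l\ge\gamma/l_0.$$
For this $l$, (18) gives $V(u^i-\mathcal Pu^i)\to0$. Since $\|\hat v_j-v_j\|_n\to0$, the vector $u^i$ approaches $\operatorname{span}\{v_j:\mu_j\le\mu_i+\gamma\}$ in $\|\cdot\|_n$. Hence the graphs follow $(A_n,b_n)$. ∎
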